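# The precision exponents of multi-copy shadow tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nöller, Tran, Gachechiladze and Kueng constructed learning tasks of degree $d$, which are exponentially hard with $(d-1)$-copy measurements but efficiently solvable with $d$-copy measurements. Their protocol uses of order $\varepsilon^{-2d}$ samples at precision $\varepsilon$. We determine how far this scaling can be improved among all tasks that ask for the expectation values of a list of bounded observables. Let $\alpha_c$ be the best exponent for which $\mathrm{poly}(n)\,\varepsilon^{-\alpha_c}$ samples suffice when a fixed number $c$ of copies is measured at a time. We prove that a sequence in $[2,\infty]$ consists of the exponents of such a task if and only if it is non-increasing and $\lim_c\alpha_c\ge(j+1)\alpha_j/(\alpha_j+j)$ for every $j$. In particular, the smallest exponent compatible with degree $d\ge2$ is exactly $d$. The tasks realizing general sequences are random. For every fixed $d\ge2$ we also give an explicit $n$-qubit task of degree $d$ that is solved with $O(n\varepsilon^{-d})$ samples and polynomial-size stabilizer circuits, for all $\varepsilon$ above an exponentially small threshold.

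## Introduction

In shadow tomography one estimates many expectation values $\mathrm{Tr}(O\rho)$ of an unknown state, each to additive error $\varepsilon$ [2]. With unrestricted joint measurements, $O(\varepsilon^{-2}\log^2M)$ copies suffice for any $M$ bounded observables [3]. A device that measures only a few copies at a time can be far less efficient. The standard example is the set of Pauli strings. Their amplitudes $|\mathrm{Tr}(P\rho)|$ require exponentially many single-copy measurements, but only $O(n\varepsilon^{-4})$ Bell measurements on pairs [4, 5].

Nöller, Tran, Gachechiladze and Kueng [1] showed that such a transition can be placed at any number of copies $d\geq 2$ not divisible by four. They call this number the *degree* of the task. Their task is to estimate all Weyl–Heisenberg amplitudes of $n$ qudits, and their $d$-copy protocol uses $O(nd\log(d)\,\varepsilon^{-2d})$ samples. The exponent arises because the protocol estimates $\mathrm{Tr}(W\rho)^d$ to precision $\varepsilon^d$. For $d=2$ it cannot be improved by any constant number of copies [6].

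This leaves open whether a high degree must come with a poor dependence on the precision. A different list of observables might have degree $100$ and still be learnable at the rate $\varepsilon^{-2}$. More generally, every list has a precision exponent for each number of copies, and one can ask which sequences of exponents are possible.

We answer both questions. Apart from monotonicity and the statistical limit $2$, the exponents are constrained by one family of inequalities and by nothing else. These inequalities force a task of degree $d$ to have exponent at least $d$, even if any larger fixed number of copies is allowed. The value $d$ is attained, which is a quadratic improvement over the scaling in [1]. The gain comes from making the $d$-th power of the unknown quantity the probability of a rare event. An event of probability $\varepsilon^d$ is seen after about $\varepsilon^{-d}$ trials, whereas a bias of size $\varepsilon^d$ takes $\varepsilon^{-2d}$ trials to detect.

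**Related work.** A coarse hierarchy in the number of copies was proved in [7]. Ye, Liu and Deng [8] obtained sharp transitions for nonlinear quantities, and Liu, Liu and Tang [9] proved a hierarchy in the number of working qubits for an entanglement monotone. The construction of [1] has since been applied to channel learning [10] and to lower bounds on batch sizes [11]. Chen, Gong and Ye [6], and King, Wan and McClean [12], relate the number of copies to the precision for Pauli and displacement operators. Together with [1], these two papers are the closest to ours. They concern particular observables, while our constraint holds for all lists. Chen, Gong and Zhou [13] treat arbitrary lists below an instance-dependent precision threshold. There the rate is $\varepsilon^{-2}$, with a prefactor that may be exponential in $n$. We require the prefactor to be polynomial.

Several ingredients are borrowed. Mixing the input with a known state is used for other purposes in [13, 14]. Our explicit task combines the generalized Bell measurement of [1] with Shamir's secret sharing [15] and with stabilizer codes that are linear over a quadratic field extension [16]. Our random tasks rely on information locking [17] and on uncertainty relations for random bases [18, 19], of which we prove a version for tensor powers.

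**Outline.** Section 1 states the results, and Section 2 fixes notation and defines the explicit task. Section 3 proves the constraint on exponents. Sections 4 and 5 analyze the explicit task, and Section 6 realizes all admissible sequences. Two longer proofs and the technical lemmata are in the Appendix.

## 1 Summary of results

**Definition 1.** A *linear task* is a sequence $\mathcal A=(\mathcal A_n)_{n\in\mathbb N}$, where $\mathcal A_n$ is a finite set of Hermitian operators of norm at most one on $n$ qudits. It is *nontrivial* if some $\mathcal A_n$ contains an operator that is not a multiple of the identity.

A *$c$-copy protocol* measures at most $c$ fresh copies of $\rho$ per round. It may choose each POVM adaptively, and it keeps only classical data between rounds. We write $N_c(\mathcal A_n,\varepsilon)$ for the least worst-case number of copies with which such a protocol estimates all $\mathrm{Tr}(O\rho)$, $O\in\mathcal A_n$, to within $\varepsilon$. The estimates must be simultaneously correct with probability at least $9/10$, for every $\rho$.

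**Definition 2.** The *$c$-copy precision exponent* $\alpha_c$ of $\mathcal A$ is the infimum of all $a$ for which there is a polynomial $C$ with
$$N_c(\mathcal A_n,\varepsilon)\le C(n)\,\varepsilon^{-a}\qquad\text{for all } n\text{ and all }0<\varepsilon\le1 .$$
If there is no such $a$, then $\alpha_c=\infty$ and the task is *$c$-copy hard*. The task has *degree* $d\geq2$ if $\alpha_{d-1}=\infty$ and $\alpha_d<\infty$.

The definition of degree in [1] also asks for efficient circuits and postprocessing. Our lower bounds do not use these requirements, and our explicit task satisfies them when postprocessing is counted per requested observable.

Call a sequence $(a_c)_{c\ge1}$ in $[2,\infty]$ *admissible* if it is non-increasing and its limit $a_\infty$ satisfies
$$a_\infty\ \ge\ \frac{(j+1)\,a_j}{a_j+j}\qquad\text{for all } j\ge1. \tag{1}$$
The right-hand side is read as $j+1$ when $a_j=\infty$.

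**Result 3.** *A sequence is the sequence of precision exponents of a nontrivial linear task if and only if it is admissible.*

*More precisely, for each admissible $(a_c)$ there is a task with at most $n2^n$ observables on $n$ qubits with the following property. For every $c$, all sufficiently large $n$ (depending on $c$) and all $0<\varepsilon<1/3$,*
$$\frac{\min\{2^{\lfloor n/(2c+5)\rfloor},\,(3\varepsilon)^{-a_c}\}}{2n^2}\ \le\ N_c(\mathcal A_n,\varepsilon)\ \le\ O(n^6)\,\varepsilon^{-a_c}. \tag{2}$$

The tasks in (2) come from a probabilistic argument, and we claim no computational efficiency for them. Two consequences illustrate the result.

- A task of degree $d$ has $\alpha_c\ge d$ for every $c$. Every finite value $a\ge d$ occurs as $\alpha_d$ for some task of degree $d$.
- If some fixed number of copies achieves exponent $2$, then two copies achieve exponent $4$ and three copies achieve exponent $3$. There is also a single task with $\alpha_c=2c/(c-1)$ for all $c$, that is, with exponents $\infty,4,3,\frac83,\dots$. For this task every additional copy lowers the exponent.

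The second result concerns the degree alone, and its construction is explicit.

**Result 4.** *Fix $d\ge2$.*

*(i) For every linear task, all $c\ge d$ and all $0<\varepsilon\le\varepsilon_0$,*
$$N_c(\mathcal A_n,\varepsilon)\ \ge\ \min\Big\{\frac{(\varepsilon_0/\varepsilon)^d}{20\,c^{\,d-1}},\ \frac{N_{d-1}(\mathcal A_n,\varepsilon_0)}{100}\Big\}.$$

*For $n\ge4d+1$, put $q=2^{\lfloor n/(4d+1)\rfloor}$. There is an explicit set $\mathcal C^{(d)}_n$ of $n$-qubit projectors with the following properties.*

*(ii) $N_{d-1}(\mathcal C_n^{(d)},1/3)\ge q/(14d^2)$.*

*(iii) For $(2d+3)q^{-1/d}\le\varepsilon\le1$, a $d$-copy protocol solves $\mathcal C^{(d)}_n$ with $O_d(n\varepsilon^{-d})$ samples and no adaptivity between rounds. Each round is a classically controlled stabilizer circuit of size $\mathrm{poly}(n)$. Any requested estimate is computed from the data in time $\mathrm{poly}(n,1/\varepsilon)$.*

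By (i) and (ii), the sample count in (iii) is optimal up to a factor $O_{c,d}(n)$ among all $c$-copy protocols, for every $\varepsilon\le1/3$ in the stated range. As in [1], the hardness holds at constant precision. Multiples of four need no special treatment. In exchange, the base of the exponential in (ii) is smaller than in [1], and we do not bound the circuit depth by a constant.

## 2 Preliminaries and Notation

### Notation

We write $\sigma$ for the maximally mixed state and $\|\cdot\|$ for the operator norm. POVMs have finitely many outcomes, and $\mathcal M(\rho)$ is the outcome distribution of the POVM $\mathcal M$ on $\rho$. For distributions $P,P'$ we use the relative entropy $\mathrm{KL}(P\|P')$ in nats and the squared Hellinger distance
$$H^2(P,P')=\sum_z\big(\sqrt{P(z)}-\sqrt{P'(z)}\big)^2.$$
The latter is jointly convex, does not increase under postprocessing, and satisfies
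$$H^2(P,P')\le\min\{2,\ \|P-P'\|_1,\ \mathrm{KL}(P\|P')\}.$$

We use medians in the usual way. If one experiment gives each of $M$ estimates correctly with probability $9/10$, then the medians over $O(\log 2M)$ repetitions are all correct with probability $9/10$.

Both hardness proofs use the following Hellinger form of the many-versus-one method of [6]. It is proved in Appendix B.

**Lemma 5.** *Let $v$ be a random index, $O_v\in\mathcal A_n$, and $\rho_v$ states with $\mathrm{Tr}(O_v\rho_v)-\mathrm{Tr}(O_v\sigma)\ge3/4$. Suppose that every $k$-copy POVM $\mathcal M$ satisfies*
$$\mathbb E_v\,H^2\big(\mathcal M(\rho_v^{\otimes k}),\mathcal M(\sigma^{\otimes k})\big)\le\delta .$$
*Then $N_k(\mathcal A_n,1/3)\ge1/(14\delta)$.*

### Weyl–Heisenberg operators over a quadratic extension

Fix $d\ge2$ and $q=2^m$, and let $\mathbb K=\mathbb F_{q^2}\supset\mathbb F_q$. Write $\bar z=z^q$ and $\chi(z)=(-1)^{\mathrm{tr}_{\mathbb K/\mathbb F_2}(z)}$. Every nonzero $w\in\mathbb F_q$ equals $\bar\kappa\kappa$ for exactly $q+1$ elements $\kappa\in\mathbb K$.

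For vectors in $\mathbb K^{2d}$ put $\mathbf b^\dagger\mathbf y=\sum_i\bar b_iy_i$, and define
$$X(\mathbf a)|\mathbf y\rangle=|\mathbf y+\mathbf a\rangle,\qquad Z(\mathbf b)|\mathbf y\rangle=\chi(\mathbf b^\dagger\mathbf y)|\mathbf y\rangle .$$
In an $\mathbb F_2$-basis of $\mathbb K$, these are $X$-type and $Z$-type Pauli strings on $4dm$ qubits. They satisfy
$$Z(\mathbf b)X(\mathbf a)=\chi(\mathbf b^\dagger\mathbf a)\,X(\mathbf a)Z(\mathbf b). \tag{3}$$

Let $\mathcal V$ be the set of tuples $v=(\mathbf a,\mathbf b_0,\dots,\mathbf b_{d-2})$ of vectors in $\mathbb K^{2d}$ with $\mathbf a\ne0$ and $\mathbf b_i^\dagger\mathbf a=0$ for all $i$. For $x\in\mathbb F_q$ and $\lambda\in\mathbb K$ put
$$\mathbf b(x)=\sum_{i=0}^{d-2}x^i\mathbf b_i,\qquad S_{v,x}(\lambda)=X(\lambda\mathbf a)\,Z(\lambda\mathbf b(x)).$$
By (3), $S_{v,x}$ is a representation of the additive group of $\mathbb K$. Hence
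$$S_{v,x}(\lambda)=\sum_{s\in\mathbb K}\chi(\lambda s)\,\Pi_{v,x,s},\qquad \Pi_{v,x,s}=q^{-2}\sum_{\lambda}\chi(\lambda s)\,S_{v,x}(\lambda),$$
where $\Pi_{v,x,s}$ projects onto the *syndrome* $s$. We add an $m$-qubit register for the *label* $x$ and define
$$\Pi_v=\sum_{x\in\mathbb F_q}|x\rangle\langle x|\otimes\Pi_{v,x,0}.$$
Since $S_{v,x}(\lambda)$ is traceless for $\lambda\ne0$, we have $\mathrm{Tr}(\Pi_v\sigma)=q^{-2}$.

**Task 1 (Code-overlap estimation).** With $m=\lfloor n/(4d+1)\rfloor$ and any surplus qubits left idle, estimate all expectation values of $\mathcal C_n^{(d)}=\{\Pi_v:v\in\mathcal V\}$.

There are at most $q^{4d^2}\le2^{dn}$ observables in this task.

## 3 Every sequence of precision exponents is admissible

Expectation values are linear in the state. One can therefore mix $\rho$ with a known state, estimate more precisely, and undo the mixing afterwards. If the weight of $\rho$ is small, no round contains many real copies.

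**Theorem 6 (Dilution).** *Let $1\le j<c$, $0<p\le1$ and $N=N_c(\mathcal A_n,p\varepsilon)$. If $Nc^jp^{j+1}\le1/20$, then $N_j(\mathcal A_n,\varepsilon)\le100\,pN$.*

*Proof.* Run an optimal $c$-copy protocol for precision $p\varepsilon$. Answer each request for a copy independently, with $\rho$ with probability $p$ and with $\sigma$ otherwise, and hide these choices from the protocol. It then receives copies of $p\rho+(1-p)\sigma$. If $y_O$ is its output, the numbers
$$\frac{y_O-(1-p)\mathrm{Tr}(O\sigma)}{p}$$
are all within $\varepsilon$ of $\mathrm{Tr}(O\rho)$ with probability at least $9/10$.

Consider a round that requests $b\le c$ copies. Given the past, more than $j$ of them are real with probability at most $\binom b{j+1}p^{j+1}\le b\,c^jp^{j+1}$. The round sizes sum to at most $N$ on every run. So the probability that this happens in some round is at most $Nc^jp^{j+1}\le1/20$. By Markov's inequality, the total number of real copies exceeds $20pN$ with probability at most $1/20$.

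Abort just before either event would occur. The copies of $\sigma$ are known ancillas, so this is a $j$-copy protocol. It uses at most $20pN$ copies and fails with probability at most $1/5$. Run it five times and take coordinatewise medians. Three or more runs fail with probability less than $0.06$. ∎

Taking $j=d-1$, target precision $\varepsilon_0$ and $p=\varepsilon/\varepsilon_0$ proves Result 4(i).

**Corollary 7.** *The precision exponents of a nontrivial linear task are admissible.*

*Proof.* Monotonicity is clear. Take an observable with two distinct eigenvalues, and consider mixtures of two corresponding eigenvectors. Estimating its expectation on these states amounts to estimating the bias of a coin. At fixed $n$ this needs $\Omega(\varepsilon^{-2})$ samples as $\varepsilon\to0$, so $\alpha_c\ge2$.

Now let $j<c$ and $\alpha_c<a<j+1$. Let $C=C(n)\ge1$ be a polynomial as in Definition 2. Given $\varepsilon\leq 1$, define $p\in(0,1]$ by
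$$p^{\,j+1-a}=\frac{\varepsilon^a}{20\,c^jC}.$$
Then $N=N_c(\mathcal A_n,p\varepsilon)\le C(p\varepsilon)^{-a}$ satisfies $Nc^jp^{j+1}\le1/20$. Theorem 6 gives
$$N_j(\mathcal A_n,\varepsilon)\le5p^{-j}=5\,(20c^jC)^{j/(j+1-a)}\,\varepsilon^{-ja/(j+1-a)}.$$
Letting $a\downarrow\alpha_c$ yields $\alpha_j\le j\alpha_c/(j+1-\alpha_c)$, which rearranges to $\alpha_c\ge(j+1)\alpha_j/(\alpha_j+j)$. This last inequality is trivial when $\alpha_c\ge j+1$. Letting $c\to\infty$ gives (1). ∎

**Remark 8.** The tasks of [1] ask for amplitudes $|\mathrm{Tr}(W\rho)|$ of traceless operators that need not be Hermitian. Dilution multiplies each such amplitude by exactly $p$. Theorem 6, Result 4(i) and inequality (1) therefore hold for these tasks too, with the same proofs.

## 4 Code-overlap estimation is $(d-1)$-copy hard

A copy with label $x$ depends on the polynomial $\mathbf b$ only through the share $\mathbf b(x)$. Any $d-1$ shares with distinct labels are independent, and this is what the proof uses.

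**Theorem 9.** $N_{d-1}(\mathcal C^{(d)}_n,1/3)\ge q/(14d^2)$.

*Proof.* Put $k=d-1$. Choose $v\in\mathcal V$ uniformly and let $\rho_v=\Pi_v/\mathrm{Tr}\,\Pi_v$. The gap required in Lemma 5 is $1-q^{-2}\ge3/4$. We show that one may take $\delta=d^2/q$.

Both $\rho_v^{\otimes k}$ and $\sigma^{\otimes k}$ are block diagonal in the labels, and the labels are uniform in both. After refining the POVM, we may assume that each outcome specifies labels $x_1,\dots,x_k$ and a unit vector $\psi$ on the remaining registers. The likelihood ratio of that outcome is
$$L_v=\sum_{\boldsymbol\lambda\in\mathbb K^k}T_v(\boldsymbol\lambda),\qquad T_v(\boldsymbol\lambda)=\Big\langle\psi\Big|\bigotimes_{l=1}^kS_{v,x_l}(\lambda_l)\Big|\psi\Big\rangle,$$
and $T_v(0)=1$.

Suppose that the labels are distinct and $\boldsymbol\lambda\ne0$, say $\lambda_1\ne0$. Given $\mathbf a$, the vectors $\mathbf b(x_1),\dots,\mathbf b(x_k)$ are independent and uniform in the hyperplane $\mathbf a^\perp$, because the Vandermonde matrix is invertible. Condition on $\mathbf a$ and on all shares except $\mathbf b:=\mathbf b(x_1)$. This fixes the unitary $U=\bigotimes_{l\ge2}S_{v,x_l}(\lambda_l)$.

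Write $\psi=\sum_{\mathbf y}|\mathbf y\rangle\otimes\psi_{\mathbf y}$ and $r(\mathbf y)=\|\psi_{\mathbf y}\|^2$. Then
$$T_v(\boldsymbol\lambda)=\sum_{\mathbf y}\chi\big((\lambda_1\mathbf b)^\dagger\mathbf y\big)\,\langle\psi_{\mathbf y+\lambda_1\mathbf a}|U|\psi_{\mathbf y}\rangle .$$
If $\mathbf b$ were uniform in $\mathbb K^{2d}$, Parseval's identity would bound the mean squared modulus of this sum by $\sum_{\mathbf y}r(\mathbf y)\,r(\mathbf y+\lambda_1\mathbf a)$. Restricting to $\mathbf a^\perp$, which has density $q^{-2}$, costs at most a factor $q^2$. Averaging over $\mathbf a\ne0$ gives
$$\mathbb E_v|T_v(\boldsymbol\lambda)|^2\le\frac{q^2}{q^{4d}-1}.$$
For distinct labels it follows that
$$\mathbb E_v|L_v-1|\le q^{2d-2}\cdot\frac{q}{\sqrt{q^{4d}-1}}\le\frac2q .$$

Under either state, two labels coincide with probability at most $\binom k2/q$. The mean $\ell_1$ distance between the outcome distributions is thus at most $(2+k(k-1))/q\le d^2/q$. Lemma 5 completes the proof. ∎

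## 5 Code-overlap estimation is $d$-copy efficient

Take $k$ copies and read their labels $x_1,\dots,x_k$. Suppose that there are nonzero $w_1,\dots,w_k\in\mathbb F_q$ with
$$\sum_{l=1}^kw_l\,x_l^i=0\qquad(0\le i\le d-2). \tag{4}$$
We use three cases.

- If $k=d$ and the labels are distinct, take $w_l=\prod_{l'\ne l}(x_l-x_{l'})^{-1}$. The sum in (4) is the coefficient of $x^{d-1}$ in the Lagrange interpolant of $x^i$, which is zero.
- If $k=2$ and $x_1=x_2$, take $w_1=w_2=1$. This works because the characteristic is two.
- If $k=d=2$, then $w_1=w_2=1$ works for all labels.

Choose each $\kappa_l$ independently and uniformly among the solutions of $\bar\kappa_l\kappa_l=w_l$. For $\mathbf a,\mathbf b\in\mathbb K^{2d}$ and $0\le i\le d-2$, consider
$$\mathbf X(\mathbf a)=\bigotimes_lX(\kappa_l\mathbf a),\qquad\mathbf Z_i(\mathbf b)=\bigotimes_lZ(\kappa_lx_l^i\mathbf b).$$
By (3) and (4), their commutation phase is $\chi\big(\mathbf b^\dagger\mathbf a\sum_lw_lx_l^i\big)=1$. We measure all of them jointly. This measurement does not depend on $v$.

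For every $v\in\mathcal V$ and $\lambda\in\mathbb K$, the outcome determines the eigenvalue of
$$\mathbf X(\lambda\mathbf a)\prod_i\mathbf Z_i(\lambda\mathbf b_i)=\bigotimes_lS_{v,x_l}(\kappa_l\lambda).$$
We say that the round *accepts* $v$ if this eigenvalue is $1$ for all $\lambda$.

**Lemma 10.** *Let $p_x$ be the probability of the label $x$ in $\rho$, and let $\mu_x=\mathrm{Tr}\big[(|x\rangle\langle x|\otimes\Pi_{v,x,0})\rho\big]$. In each of the three cases,*
$$\prod_l\mu_{x_l}\ \le\ \Pr[\text{labels }x_1,\dots,x_k\text{ and }v\text{ accepted}]\ \le\ \prod_l\mu_{x_l}+\frac1q\prod_lp_{x_l}.$$

*Proof.* On the range of $\bigotimes_l\Pi_{v,x_l,s_l}$, the eigenvalue in question is $\chi(\lambda\sum_l\kappa_ls_l)$. The accepting projector is therefore the sum of these projectors over all syndromes with $\sum_l\kappa_ls_l=0$. The all-zero syndrome is always included. If some $s_l\ne0$, fix the other coefficients. Then at most one of the $q+1$ values of $\kappa_l$ solves the equation. ∎

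The random coefficients $\kappa_l$ thus prevent nonzero syndromes from cancelling, except with probability below $1/q$.

### Sample complexity

We want to estimate $\mathrm{Tr}(\Pi_v\rho)=\sum_x\mu_x$. If every $\mu_x$ is small, a $d$-copy round accepts with probability close to $(\sum_x\mu_x)^d$, and we take a $d$-th root. An arbitrary state may instead concentrate on a few labels. Those labels often coincide in pairs of copies, so the second case above gives access to each $\mu_x^2$. Appendix A combines the two estimates and proves the following.

**Proposition 11.** *Let $q^{-1/d}\le\theta\le1$ and $R=\lceil400\,\theta^{-d}\rceil$. Perform $2R$ two-copy rounds and $R$ rounds on $d$ copies. For every $v$ and $\rho$, these data give an estimate that is within $(2d+3)\theta$ of $\mathrm{Tr}(\Pi_v\rho)$ with probability at least $9/10$.*

Take $\theta=\varepsilon/(2d+3)$ and use medians over $O(dn)$ repetitions. This estimates all overlaps with $O_d(n\varepsilon^{-d})$ copies.

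### Quantum circuit complexity

The coefficients can be sampled in polynomial time as $\kappa_l=w_l^{q/2}z_l^{\,q-1}$, with $z_l$ uniform in $\mathbb K\setminus\{0\}$. The maps $\mathbf X$ and $\mathbf Z_i$ are group homomorphisms, so it suffices to measure them on an $\mathbb F_2$-basis of $\mathbb K^{2d}$. These are $O_d(n)$ commuting Pauli strings, which can be measured with $O_d(n^2)$ Clifford gates. Acceptance of a given $v$ is a system of parity checks on the outcomes. The estimator of Proposition 11 only counts accepted rounds and takes roots. This proves Result 4(iii).

For $\varepsilon<(2d+3)q^{-1/d}$, the dimension $2^n$ is itself polynomial in $1/\varepsilon$. Measuring all Pauli strings one at a time then solves the task with $\mathrm{poly}(1/\varepsilon)$ samples and time. Together with Theorem 9, this shows that $\mathcal C^{(d)}$ has degree $d$.

## 6 Every admissible sequence occurs

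To saturate (1) for a given $j$, we need a task with an adjustable hardness $K$. It should cost about $K$ samples with $j$ copies, no more than that with one copy, and almost nothing with $j+1$ copies. We obtain it by locking the graph of a polynomial under one of $K$ keys.

Fix $j\ge1$. In this section we put
$$q=q_j=2^{\lfloor n/(2j+5)\rfloor},\qquad\Omega=\mathbb F_q\times\mathbb F_q,\qquad\Lambda=(j+1)n .$$
For each key $u\in\{1,\dots,q\}$ we choose a projective measurement $\{E_{u,\omega}\}_{\omega\in\Omega}$ on $n$ qubits. For $\boldsymbol\omega\in\Omega^k$ and a state $\psi$ of $k$ copies, write
$$E_{u,\boldsymbol\omega}=\bigotimes_{l=1}^kE_{u,\omega_l},\qquad P^\psi_u(\boldsymbol\omega)=\mathrm{Tr}(E_{u,\boldsymbol\omega}\,\psi).$$

**Proposition 12 (Uncertainty relation for tensor powers).** *For all sufficiently large $n$, there are such measurements, with all projectors of rank $2^n/q^2$, for which*
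$$\sum_{u=1}^q\mathrm{KL}\big(P_u^\psi\,\big\|\,\mathrm{unif}\big)\le\Lambda \tag{5}$$
*holds for every $k\le j+1$ and every, possibly entangled, state $\psi$ of $k$ copies.*

The proof is in Appendix A. We need one consequence. Let $G_1,\dots,G_q\subseteq\Omega^k$ each have density at most $1/q$. The variational inequality $\mathbb E_Pg\le\mathrm{KL}(P\|\mathrm{unif})+\ln\mathbb E_{\mathrm{unif}}e^g$, applied to an indicator function, gives
$$P^\psi_u(G_u)\le\mathrm{KL}(P^\psi_u\|\mathrm{unif})+(e-1)/q.$$
Sum this over $u$. Since $\psi$ is arbitrary, we obtain
$$\sum_{u}\sum_{\boldsymbol\omega\in G_u}E_{u,\boldsymbol\omega}\ \preceq\ (\Lambda+2)\,\mathbb 1 . \tag{6}$$

**Task 2 (Locked polynomials).** For $f\in\mathbb F_q[x]$ of degree less than $j$, let $\Pi^{(j)}_{u,f}=\sum_{x\in\mathbb F_q}E_{u,(x,f(x))}$. For an integer $1\le K\le q$, estimate all expectation values of $\mathcal L_{j,K}=\{\Pi^{(j)}_{u,f}:u\le K,\ \deg f<j\}$.

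This task has at most $q^{j+1}\le2^n$ observables.

**Proposition 13.** *There is $n_j\ge j$ such that for all $n\ge n_j$, $K\le q$ and $0<\varepsilon\le1$:*

*(a) $N_j(\mathcal L_{j,K},1/3)\ge K/n^2$;*

*(b) $N_1(\mathcal L_{j,K},\varepsilon)\le n^3\,(K\varepsilon^{-1}+\varepsilon^{-2})$;*

*(c) $N_{j+1}(\mathcal L_{j,K},\varepsilon)\le n^3\,\varepsilon^{-(j+1)}$.*

*Proof.* Write $\mu_{u,f}=\mathrm{Tr}(\Pi^{(j)}_{u,f}\rho)$. We take $n_j$ large enough to absorb all constants depending on $j$ into one factor of $n$.

(a) Choose $u\le K$ and $f$ uniformly, and let $\rho_{u,f}$ be the normalized projector $\Pi^{(j)}_{u,f}$. The gap in Lemma 5 is $1-1/q\ge3/4$. Let $\tau_{u,\boldsymbol\omega}$ be the normalized projector $E_{u,\boldsymbol\omega}$. Then $\rho_{u,f}^{\otimes j}$ is the average of $\tau_{u,\boldsymbol\omega}$ over $\boldsymbol\omega=(x_l,f(x_l))_{l\le j}$, with $x_1,\dots,x_j$ uniform.

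If the $x_l$ are distinct, the values $f(x_l)$ are independent and uniform. They fail to be distinct with probability at most $\binom j2/q$. For any $j$-copy POVM $\mathcal M=\{M_z\}$, put $P_0=\mathcal M(\sigma^{\otimes j})$. Convexity gives
$$\mathbb E_f\,H^2\big(\mathcal M(\rho_{u,f}^{\otimes j}),P_0\big)\le\frac{j^2}q+\mathbb E_{\boldsymbol\omega\sim\mathrm{unif}}\,H^2\big(\mathcal M(\tau_{u,\boldsymbol\omega}),P_0\big).$$
Let $\psi_z=M_z/\mathrm{Tr}M_z$. The likelihood ratio of $z$ under $\tau_{u,\boldsymbol\omega}$ is $q^{2j}P_u^{\psi_z}(\boldsymbol\omega)$. The last term therefore equals $\mathbb E_{z\sim P_0}H^2(P_u^{\psi_z},\mathrm{unif})$. By (5), its average over $u\le K$ is at most $\Lambda/K$. Lemma 5 applies with $\delta=(\Lambda+j^2)/K$.

(b) Let $\mu_u^*=\max_f\mu_{u,f}$. The graph of a polynomial has density $1/q$ in $\Omega$, so (6) gives $\sum_u\mu_u^*\le\Lambda+2$.

First apply each of the $K$ measurements to $O(n/\varepsilon)$ copies, and form empirical frequencies $\hat\mu_{u,f}$. By Bernstein's inequality and a union bound, with probability at least $0.95$ all of them satisfy $|\hat\mu_{u,f}-\mu_{u,f}|\le(\mu_{u,f}+\varepsilon)/2$. In that case the numbers $t_u=2\max_f\hat\mu_{u,f}+\varepsilon$ satisfy
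$$t_u\ge\max\{\mu_u^*,\varepsilon\},\qquad\sum_{u\le K}t_u\le3(\Lambda+2)+2K\varepsilon .$$
Abort if the second inequality fails.

Next apply measurement $u$ to $O(nt_u/\varepsilon^2)$ fresh copies. The variance of each indicator is at most $t_u$. Bernstein's inequality shows that all the new frequencies are within $\varepsilon$ of their means with probability at least $0.95$. The total number of copies is $O(nK/\varepsilon+n\Lambda/\varepsilon^2)$.

(c) Let $G\subset\Omega^{j+1}$ be the set of tuples whose points all lie on the graph of one polynomial of degree less than $j$. Its density is at most $q^j\cdot q^{j+1}/q^{2j+2}=1/q$. By (6), the operators
$$\frac{E_{u,\boldsymbol\omega}}{\Lambda+2},\qquad u\le q,\ \boldsymbol\omega\in G,$$
can be completed to a POVM by one further element. Measure it on $\rho^{\otimes(j+1)}$. The probability of seeing key $u$ with all points on the graph of $f$ is exactly $\mu_{u,f}^{j+1}/(\Lambda+2)$.

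By Lemma B.1, $\lceil10(\Lambda+2)\varepsilon^{-(j+1)}\rceil$ rounds determine any given $\mu_{u,f}$ to within $\varepsilon$ with probability $9/10$. Medians over $O(n)$ repetitions determine all of them. ∎

It remains to tie the hardness to the precision. We do so by giving the keys decreasing weights, so that more of them matter as $\varepsilon$ shrinks.

**Theorem 14.** *Let $(a_c)$ be admissible, and set $1/\infty=0$. The task*
$$\mathcal A_n=\big\{\,u^{-1/a_j}\,\Pi^{(j)}_{u,f}\ :\ n_j\le n,\ \ u\le q_j,\ \ \deg f<j\,\big\}$$
*satisfies (2) and has $\alpha_c=a_c$ for every $c$.*

*Proof. Lower bound.* Let $n\ge n_c$ and $K=\min\{q_c,\lfloor(3\varepsilon)^{-a_c}\rfloor\}$. The observables with $j=c$ and $u\le K$ have weight at least $3\varepsilon$. Estimating them to within $\varepsilon$ solves $\mathcal L_{c,K}$ to within $1/3$. Proposition 13(a) now gives the lower bound in (2).

If $a_c=\infty$, this bound is exponential in $n$ at constant precision. Otherwise, take $\varepsilon=q_c^{-1/a_c}/3$ and let $n\to\infty$. This excludes every exponent below $a_c$. In both cases $\alpha_c\ge a_c$.

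*Upper bound.* Suppose that $a_c<\infty$. Split $\mathcal A_n$ into at most $n^2$ groups, each given by a value of $j$ and a range $K\le u<2K$ with $K$ a power of two. We show that each group can be solved with $3n^3\varepsilon^{-a_c}$ copies. Taking medians over $O(\log n)$ repetitions per group then proves the upper bound. It holds for all $n$ and $\varepsilon\le1$, so it also gives $\alpha_c\le a_c$.

The weights in a group are at most $s=K^{-1/a_j}\le1$. If $s\le\varepsilon$, output zero. Otherwise it suffices to solve $\mathcal L_{j,\min\{2K,q_j\}}$ to precision $\eta=\varepsilon/s$. Note that $\eta^{-2}\le\varepsilon^{-2}\le\varepsilon^{-a_c}$. There are three cases.

If $j\ge c$, then $a_j\le a_c<\infty$. Use Proposition 13(b) together with
$$K/\eta=s^{1-a_j}\varepsilon^{-1}\le\varepsilon^{-a_j}\le\varepsilon^{-a_c}.$$

If $j<c$ and $a_j=\infty$, then $\eta=\varepsilon$, and (1) gives $a_c\ge j+1$. Use Proposition 13(c).

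If $j<c$ and $a_j<\infty$, use the cheaper of (b) and (c). Its cost is at most $n^3(\eta^{-2}+2B)$, where
$$B=\min\{K/\eta,\ \eta^{-(j+1)}\}=\min\{s^{1-a_j}\varepsilon^{-1},\ s^{j+1}\varepsilon^{-(j+1)}\}.$$
Bound this minimum by the geometric mean with weights $\frac{j+1}{a_j+j}$ and $\frac{a_j-1}{a_j+j}$. The powers of $s$ cancel, and (1) gives
$$B\le\varepsilon^{-(j+1)a_j/(a_j+j)}\le\varepsilon^{-a_\infty}\le\varepsilon^{-a_c}.\qquad∎$$

Corollary 7 and Theorem 14 together prove Result 3.

## 7 Conclusion and Outlook

For linear tasks and fixed numbers of copies, dilution accounts for every relation among the precision exponents beyond monotonicity and the bound $\alpha_c\ge2$. The hierarchy of [1] can be rebuilt with exponent $d$ in place of $2d$, and no choice of observables does better. There are also tasks on which the exponent improves with every additional copy.

Two questions remain open. First, Result 3 uses Haar-random measurements. We do not know whether every admissible sequence can be realized with polynomial-size circuits, and the explicit locking schemes of [19] are a natural place to start. Second, the single-copy protocol in Proposition 13(b) has two adaptive stages. It would be interesting to know whether non-adaptive protocols obey stronger constraints than (1).

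## Appendix

Appendix A proves Propositions 11 and 12. Appendix B proves Lemma 5 and collects the auxiliary statements.

### A Deferred proofs

**Proof of Proposition 11.** Fix $v$, and use the notation of Lemma 10.

Let $d=2$. A round accepts with probability between $\mu^2$ and $\mu^2+1/q$, where $\mu=\sum_x\mu_x$. By Lemma B.1, the square root of the acceptance frequency is within $\theta+q^{-1/2}\le2\theta$ of $\mu$, except with probability $1/400$.

Now let $d\ge3$, so that $R\theta^3\ge400$. A two-copy round with different labels, or a $d$-copy round with a repeated label, counts as not accepting. Let $\pi_x$ be the probability that a two-copy round has labels $(x,x)$ and accepts. Lemma 10 gives
$$\mu_x\le\sqrt{\pi_x}\le\mu_x+p_x/\sqrt q,\qquad\text{hence}\qquad\sum_x\sqrt{\pi_x}\le2. \tag{7}$$
Let $\hat\pi'_x$ and $\hat\pi_x$ be the frequencies of this event in the first and the second set of $R$ two-copy rounds.

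*Step 1: finding the heavy labels.* Put $J=\{x:\hat\pi'_x\ge\theta^2\}$. Chebyshev's inequality gives
$$\Pr[x\in J]\le\frac{16\,\pi_x}{9R\theta^4}\quad\text{if }\sqrt{\pi_x}<\frac\theta2,\qquad\qquad\Pr[x\notin J]\le\frac{16}{9R\pi_x}\quad\text{if }\sqrt{\pi_x}>2\theta .$$
Each bound is at most $\sqrt{\pi_x}/(R\theta^3)$ in its range. By (7), except with probability $2/400$,
$$\sqrt{\pi_x}\ge\theta/2\ \text{ for }x\in J,\qquad\mu_x\le2\theta\ \text{ for }x\notin J,\qquad|J|\le4/\theta .$$
Condition on such a set $J$. The remaining rounds are independent of it.

*Step 2: the heavy labels.* We use the identity
$$\sum_{x\in J}\big(\sqrt{\hat\pi_x}-\sqrt{\pi_x}\big)=\sum_{x\in J}\frac{\hat\pi_x-\pi_x}{2\sqrt{\pi_x}}-\sum_{x\in J}\frac{(\sqrt{\hat\pi_x}-\sqrt{\pi_x})^2}{2\sqrt{\pi_x}} .$$
The events for different $x$ are disjoint. So the first sum on the right is a centered average of $R$ independent variables, each with second moment $|J|/4\le1/\theta$. Its expected absolute value is at most $(R\theta)^{-1/2}\le\theta/20$. By Lemma B.1, the second sum has expectation at most $|J|/(R\theta)\le\theta/100$.

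By Markov's inequality, the left side exceeds $\theta$ in absolute value with probability at most $0.06$. Otherwise, (7) and $q^{-1/2}\le\theta$ show that $\sum_{x\in J}\sqrt{\hat\pi_x}$ is within $2\theta$ of $\sum_{x\in J}\mu_x$.

*Step 3: the light labels.* Let $\nu=\sum_{x\notin J}\mu_x$. Let $\pi$ be the probability that a $d$-copy round has distinct labels outside $J$ and accepts, and let $\hat\pi$ be the frequency of this event. Sum Lemma 10 over the labels one at a time. At each step, excluding the earlier labels removes at most $2d\theta$ from $\nu$. Hence
$$\max\{\nu-2d\theta,0\}^d\le\pi\le\nu^d+1/q\le(\nu+\theta)^d,$$
and so $|\pi^{1/d}-\nu|\le2d\theta$. By Lemma B.1, $|\hat\pi^{1/d}-\pi^{1/d}|\le\theta$ except with probability $1/400$.

The estimate $\sum_{x\in J}\sqrt{\hat\pi_x}+\hat\pi^{1/d}$ therefore has error at most $(2d+3)\theta$. The three failure probabilities sum to less than $1/10$. ∎

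**Proof of Proposition 12.** It suffices to treat $k=j+1$. For smaller $k$ one appends maximally mixed copies, which leaves the relative entropies unchanged. Put $Q=|\Omega|^k=q^{2j+2}$ and $D=2^n\ge q^3Q$. Fix a projective measurement $\{E_\omega\}$ with equal ranks, and set $E_{u,\omega}=V_uE_\omega V_u^\dagger$ for independent Haar-random unitaries $V_1,\dots,V_q$.

*Step 1: discretization.* Let $\mathcal H$ be the set of functions
$$h:\Omega^k\to\Big\{\tfrac1q,\tfrac2q,\dots,\tfrac{qQ+1}q\Big\}$$
whose uniform average is at most $1+1/q$. For $\mathbf h=(h_1,\dots,h_q)\in\mathcal H^q$ define
$$Y_u=\sum_{\boldsymbol\omega}\ln h_u(\boldsymbol\omega)\,E_{u,\boldsymbol\omega},\qquad F_{\mathbf h}=\lambda_{\max}\Big(\sum_uY_u\Big).$$
Given a state $\psi$, the function $h_u=(\lfloor qQP_u^\psi\rfloor+1)/q$ belongs to $\mathcal H$ and is at least $QP_u^\psi$. For this choice,
$$\sum_u\mathrm{KL}(P_u^\psi\|\mathrm{unif})\le\sum_u\mathrm{Tr}(\psi Y_u)\le F_{\mathbf h}.$$
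It is thus enough to find unitaries with $F_{\mathbf h}\le\Lambda$ for all $\mathbf h\in\mathcal H^q$.

*Step 2: the mean.* For large $n$, Lemma B.2 gives $\mathbb E\,E_{u,\boldsymbol\omega}\preceq(1+1/q)\,Q^{-1}\mathbb 1$. Since $e^{Y_u}=\sum_{\boldsymbol\omega}h_u(\boldsymbol\omega)E_{u,\boldsymbol\omega}$, it follows that $\|\mathbb E\,e^{Y_u}\|\le(1+1/q)^2$. Following Ahlswede and Winter [20], apply the Golden–Thompson inequality to one independent summand at a time:
$$\mathbb E\,\mathrm{Tr}\exp\Big(\sum_uY_u\Big)\le D^k\prod_u\|\mathbb E\,e^{Y_u}\|\le e^2D^k .$$
Jensen's inequality gives $\mathbb E F_{\mathbf h}\le k\ln D+2$.

*Step 3: concentration.* We have $Y_u=V_u^{\otimes k}\,Y_u^0\,(V_u^\dagger)^{\otimes k}$ for a fixed operator with $\|Y_u^0\|\le\ln(2Q)$. Replacing $V_u$ by $V_u'$ changes $Y_u$ by at most $2k\ln(2Q)\|V_u-V_u'\|$ in norm. By Cauchy–Schwarz, $F_{\mathbf h}$ is $2k\sqrt q\,\ln(2Q)$-Lipschitz in the metric of Lemma B.3.

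There are at most $(qQ+1)^{qQ}$ choices of $\mathbf h$. Using $D\ge q^3Q$, we obtain
$$\Pr\big[\exists\,\mathbf h:\ F_{\mathbf h}>k\ln D+3\big]\le\exp\Big(qQ\ln(qQ+1)-\frac{q^2Q}{48k^2\ln^2(2Q)}\Big).$$
For large $n$ this is less than one, and $k\ln D+3\le kn=\Lambda$. ∎

### B Technical lemmata

**Proof of Lemma 5.** We use a standard stopping argument. Consider a successful protocol with $N$ copies. By padding, we may view it as $N$ rounds of $k$-copy measurements, with its private randomness included in the transcript. Let $\mathbb P_0$ and $\mathbb P_v$ be the laws of the transcript for $\sigma$ and $\rho_v$. Let $A_v$ be the event that the estimate for $O_v$ is within $1/3$ of $\mathrm{Tr}(O_v\sigma)$. Since $3/4>2/3$, we have $\mathbb P_0(A_v)-\mathbb P_v(A_v)\ge4/5$.

Fix $v$. Let $h_t$ be the squared Hellinger distance between the two conditional outcome distributions in round $t$. It is determined by the transcript before that round. Let $L_t$ be the conditional likelihood ratio of the outcome, so that $\mathbb E_0[\sqrt{L_t}\mid\text{past}]=1-h_t/2$.

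Stop before the first round $t$ for which $h_1+\dots+h_t>1/4$. With products taken over the rounds actually performed,
$$\mathbb E_0\prod_t\frac{\sqrt{L_t}}{1-h_t/2}=1,\qquad\prod_t(1-h_t/2)\ge\frac78 .$$
The two stopped transcripts therefore have Bhattacharyya coefficient $\mathbb E_0\prod_t\sqrt{L_t}\ge7/8$. Their total variation distance is at most $\sqrt{1-(7/8)^2}<1/2$.

The event that $A_v$ occurs without early stopping is determined by the stopped transcript. Hence
$$\frac45\le\frac12+\mathbb P_0[\text{early stop}]\le\frac12+4\,\mathbb E_0\sum_{t=1}^Nh_t .$$
Now average over $v$. The law $\mathbb P_0$ does not depend on $v$, so the last expectation averages to at most $N\delta$. This gives $N\ge3/(40\delta)\ge1/(14\delta)$. ∎

**Lemma B.1.** *Let $\hat\pi$ be the frequency, in $R$ independent trials, of an event of probability $\pi$. Then $\mathbb E(\sqrt{\hat\pi}-\sqrt\pi)^2\le1/R$. For every $k\ge2$ and $\theta>0$,*
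$$\Pr\big[\,|\hat\pi^{1/k}-\pi^{1/k}|>\theta\,\big]\le\frac1{R\theta^k}.$$

*Proof.* The case $\pi=0$ is trivial. Otherwise $(\sqrt{\hat\pi}-\sqrt\pi)^2\le(\hat\pi-\pi)^2/\pi$, which has mean at most $1/R$. Since $2/k\le1$, we have $|\hat\pi^{1/k}-\pi^{1/k}|\le|\sqrt{\hat\pi}-\sqrt\pi|^{2/k}$. Markov's inequality gives the second claim. ∎

**Lemma B.2.** *Let $A=A_1\otimes\dots\otimes A_k$, where each $A_l$ acts on $\mathbb C^D$ and has norm at most one, and let $D\ge2\,k!$. For a Haar-random unitary $V$,*
$$\Big\|\,\mathbb E\,V^{\otimes k}A\,(V^\dagger)^{\otimes k}-\frac{\mathrm{Tr}A}{D^k}\,\mathbb 1\Big\|\le\frac{3\,(k!)^2}D .$$

*Proof.* By Schur–Weyl duality, the average equals $\sum_{\pi\in S_k}\gamma_\pi W_\pi$, where $W_\pi$ permutes the tensor factors. Put $\beta_\tau=D^{-k}\mathrm{Tr}(W_\tau^\dagger A)$. Each $W_\tau$ commutes with $V^{\otimes k}$, so
$$\beta_\tau=\sum_\pi\gamma_\pi\,D^{-k}\,\mathrm{Tr}(W_\tau^\dagger W_\pi).$$
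The coefficient of $\gamma_\tau$ is $1$, and every other coefficient is at most $1/D$. Thus $|\gamma_\tau-\beta_\tau|\le(k!/D)\max_\pi|\gamma_\pi|$. Since $|\beta_\tau|\le1$, this gives $\max_\pi|\gamma_\pi|\le2$, and hence $|\gamma_\tau-\beta_\tau|\le2\,k!/D$.

The trace $\mathrm{Tr}(W_\tau^\dagger A)$ is a product with one factor for each cycle of $\tau$, and each factor has modulus at most $D$. So $|\beta_\tau|\le1/D$ for $\tau\ne\mathrm{id}$. Summing over $\tau$ proves the claim. ∎

**Lemma B.3 (Meckes and Meckes [21, Corollary 17]).** *Let $V_1,\dots,V_q$ be independent Haar-random elements of $\mathrm U(D)$. Let $F:\mathrm U(D)^q\to\mathbb R$ be $L$-Lipschitz for the metric $\big(\sum_u\|V_u-V_u'\|_{\mathrm{HS}}^2\big)^{1/2}$. Then for all $t>0$,*
$$\Pr[F\ge\mathbb EF+t]\le e^{-Dt^2/(12L^2)}.$$

## References

[1] J. Nöller, V. T. Tran, M. Gachechiladze, R. Kueng. An infinite hierarchy of multi-copy quantum learning tasks. arXiv:2510.08070.

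[2] S. Aaronson. Shadow tomography of quantum states. arXiv:1711.01053.

[3] S. Grewal, A. Pelecanos, J. Spilecki, E. Tang, J. Wright. Pretty good shadow tomography. arXiv:2610.06781.

[4] H.-Y. Huang, R. Kueng, J. Preskill. Information-theoretic bounds on quantum advantage in machine learning. Phys. Rev. Lett. 126, 190505 (2021).

[5] Sitan Chen, J. Cotler, H.-Y. Huang, J. Li. Exponential separations between learning with and without quantum memory. arXiv:2111.05881.

[6] Sitan Chen, W. Gong, Q. Ye. Optimal tradeoffs for estimating Pauli observables. arXiv:2404.19105.

[7] Sitan Chen, J. Cotler, H.-Y. Huang, J. Li. A hierarchy for replica quantum advantage. arXiv:2111.05874.

[8] Q. Ye, Z. Liu, D.-L. Deng. Exponential advantage from one more replica in estimating nonlinear properties of quantum states. arXiv:2509.24000.

[9] Z. Liu, C. Liu, Y. Tang. An exponential memory hierarchy in quantum learning: causal limits on qubit reuse. arXiv:2612.48722.

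[10] M. Subramanian, H. Kwon, L. Jiang. Quantum channel learning with limited parallel access. arXiv:2608.05307.

[11] D. Li. The one and the many: polynomial-time shadow tomography. arXiv:2612.32995.

[12] R. King, K. Wan, J. R. McClean. Exponential learning advantages with conjugate states and minimal quantum memory. arXiv:2403.03469.

[13] Senrui Chen, W. Gong, S. Zhou. Instance-optimal high-precision shadow tomography with few-copy measurements: a metrological approach. arXiv:2602.04952.

[14] Sitan Chen, J. Li, A. Liu. Optimal high-precision shadow estimation. arXiv:2407.13874.

[15] A. Shamir. How to share a secret. Commun. ACM 22, 612–613 (1979).

[16] A. R. Calderbank, E. M. Rains, P. W. Shor, N. J. A. Sloane. Quantum error correction via codes over GF(4). IEEE Trans. Inf. Theory 44, 1369–1387 (1998).

[17] D. P. DiVincenzo, M. Horodecki, D. W. Leung, J. A. Smolin, B. M. Terhal. Locking classical correlations in quantum states. Phys. Rev. Lett. 92, 067902 (2004).

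[18] P. Hayden, D. Leung, P. W. Shor, A. Winter. Randomizing quantum states: constructions and applications. Commun. Math. Phys. 250, 371–391 (2004).

[19] O. Fawzi, P. Hayden, P. Sen. From low-distortion norm embeddings to explicit uncertainty relations and efficient information locking. arXiv:1010.3007.

[20] R. Ahlswede, A. Winter. Strong converse for identification via quantum channels. IEEE Trans. Inf. Theory 48, 569–579 (2002).

[21] E. Meckes, M. Meckes. Spectral measures of powers of random matrices. Electron. Commun. Probab. 18, no. 78 (2013).
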